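# Individually Fair Waitlists Learned from Data: Optimal Delays and a Threshold at Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider waitlists for scarce resources in which similar individuals must be offered similar lotteries, no matter when they arrive. The usual way to meet this requirement is to learn a policy and then freeze it. We determine when freezing is necessary and what it costs in waiting time and idle resources. For every similarity metric and every known population, the optimal delay over $K$ arrivals is $\min\{\sqrt K,1/\rho_K\}$, up to constant factors in delay and horizon. Here $\rho_K$ is the expected distance from a new individual to the nearest of $K$ predecessors. When supply rates must be learned, starting from $n$ records, a threshold appears at covariate dimension $D=2$. For $D\le2$, the minimax delay is of order $\sqrt K+K/\sqrt n$, and a frozen policy is optimal. For $D>2$, it is of order $K^{1/D}$, and $(\log K)^{D/(D-2)}$ records are necessary and sufficient. Our policy is fair on every sample path. It can be placed on top of a learned policy, whose outcomes and group fairness it preserves to any prescribed tolerance.

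## 1. Introduction

An agency that allocates housing must place each arriving person in the queue for some resource, or in none. It wants good outcomes, short waits and few empty units. It must also defend its decisions: two people in similar circumstances should not be treated differently because one of them arrived in a bad month.

Tang, Koçyiğit, Rice and Vayanos (2023) address this problem with a dual-price policy learned from observational data, and prove that its expected outcome is asymptotically optimal. They admit only *static* policies, which depend on covariates and ignore the state of the queues. They justify this restriction by individual fairness and explainability. They argue informally that the learned policy should keep demand and supply in balance, and they study waiting times by simulation.

This leaves a basic question open. A static policy corrects neither random fluctuations in supply nor its own estimation error. Feedback from the queues corrects both, but it treats people according to their arrival time. Does individual fairness force a static policy, and how short can a fair waitlist be?

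The answer depends on how quickly precedents accumulate. Fairness compares people who actually arrive. A newcomer at distance $\rho$ from every predecessor therefore leaves the agency discretion of order $\rho$. After $s$ arrivals in dimension $D$, this discretion is about $s^{-1/D}$, while the uncertainty about supply is about $s^{-1/2}$. If $D>2$, the agency learns faster than it commits itself. If $D\le2$, its early errors become permanent.

### 1.1. Contributions of the Paper

- We characterize the optimal delay under individual fairness for every metric and every known covariate distribution (Theorems 2 and 3). No density, doubling or regularity condition is needed.
- We give a policy that attains the same order of delay from data, under a summability condition on nearest-neighbor distances (Theorem 1).
- We determine the minimax delay on both sides of dimension two (Theorem 4). With $n=\sqrt K$ records, for example, it is $K^{3/4}$ for $D\le 2$ and $K^{1/3}$ for $D=3$. The best static policy has delay $K^{3/4}$ in every dimension.
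- We prove an impossibility theorem for the infinite horizon (Theorem 5). If $D\le2$, then for almost every supply rate, every fair policy almost surely accumulates waiting people or idle units at a linear rate. The same holds in every dimension if all decisions must be explained by a single vector of dual prices, even one chosen in hindsight. If $D>2$, a fair policy can remain balanced forever with high probability.

### 1.2. Related Works

**Data-Driven Allocation.** The model is that of Tang et al. (2023), with an explicit supply process. Haghi et al. (2026) train outcome models through the dual prices. They bound the capacity violation by roughly $n^{-1/2}$ and measure delays by simulation. Both papers deploy static policies, to which our lower bounds apply.

**Individual Fairness over Time.** The Lipschitz criterion is due to Dwork et al. (2012). We use the *fairness-across-time* version of Gupta and Kamble (2021). They observed that early decisions bind later ones, and deduced linear learning regret with finitely many contexts. We quantify this effect on general metric spaces and show when it can be overcome. En et al. (2026) impose Lipschitz fairness within each batch of an online allocation problem. Xue et al. (2026) impose it on each round's policy in a bandit problem. Neither constrains decisions made at different times.

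**Queueing and Inventory Control.** The closest work is Onyeze et al. (2025), who build on Sinclair et al. (2023). They allow an exogenous amount of envy across time, assume known mean rates, and show that a bang-bang control sharply reduces stockouts and overflow. We borrow the bang-bang feedback. In our problem no fairness violation is allowed, and the available control shrinks with each decision. Qu and Varma (2026) study the trade-off between reward and queue length under state-dependent arrival rates, without a fairness constraint.

**Nearest Neighbors.** The quantity $\rho_s$ extends the missing mass of Good (1953); see Maurer (2022) for its behavior in metric spaces. Our construction uses the Lipschitz envelopes of McShane (1934). The comparison between $s^{-1/D}$ and $s^{-1/2}$ also makes dimension two critical in random matching (Ajtai et al. 1984).

### 1.3. Organization and Notation

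Section 2 states the problem, Section 3 presents the policy, Section 4 establishes its optimality, and Section 5 treats the infinite horizon. Proofs are in the appendix.

*Notation.* We write $Pf=\int f\,dP$ and use $\mathrm{TV}$ for total variation distance. We set $\operatorname{sgn}0=1$ and $1/0=\infty$. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the parameters $m$ and $\beta$ introduced below.

## 2. Problem Statement, Problem Formulation, and Assumptions

### 2.1. Problem Statement and Problem Formulation

The treatments are $\mathcal T=\{0,1,\dots,m\}$, where $0$ means no treatment. Period $k=1,2,\dots$ has three steps.

1. An individual arrives with covariates $X_k\sim P$.
2. The policy chooses a lottery $p_k$ on $\mathcal T$, and $T_k$ is drawn from $p_k$ using fresh randomness.
3. For each $t\ge1$, a number $A_k^t\sim\mathrm{Bernoulli}(b^t)$ of units of resource $t$ arrives.

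All covariates and supply variables are independent. Before period 1, the policy observes $n\ge3$ independent historical copies $(X_i',A_i')$ of $(X_1,A_1)$. Let $\mathcal F_k$ be the history through period $k$, including these records and any private random seed. The lottery $p_k$ may depend on $\mathcal F_{k-1}$ and $X_k$.

Each resource has a first-come first-served queue, with net length
$$Q_k^t=\sum_{j\le k}\big(\mathbb 1[T_j=t]-A_j^t\big).$$
Its positive part counts waiting people and its negative part counts idle units. The *delay* is
$$W_K=\frac1K\sum_{k=1}^K\sum_{t=1}^m\mathbb E|Q_k^t|.$$
This is the expected waiting time plus idle time incurred through period $K$, per individual. Both parts matter, since waiting alone can be avoided by leaving units empty.

Similarity is described by a jointly measurable pseudometric $d$ with values in $[0,1]$.

**Definition 1 (Fairness).** A policy is *fair* if, on every sample path, $\mathrm{TV}(p_j,p_k)\le d(X_j,X_k)$ for all $j,k$.

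Outcomes enter through a *base policy* $\pi$, which maps covariates to lotteries. It may be learned from separate observational data by any method, with or without group fairness constraints.

**Definition 2 (Implementation).** For $\eta\in[0,1]$, a policy is an *$\eta$-implementation* of $\pi$ if
$$p_k=(1-\eta)\pi(X_k)+\eta q_k,$$
where the lotteries $(q_k)$ are fair.

Static policies are the $0$-implementations, and fair policies are the $1$-implementations. Every $\eta$-implementation satisfies
$$\mathrm{TV}(p_k,\pi(X_k))\le\eta,\qquad \mathrm{TV}(p_j,p_k)\le(1-\eta)\mathrm{TV}(\pi(X_j),\pi(X_k))+\eta\, d(X_j,X_k).$$
It is therefore fair whenever $\pi$ is. For outcomes in $[0,1]$, it changes each individual's expected outcome by at most $\eta$. It changes every statistical parity gap, in allocation or in outcomes, by at most $2\eta$.

Our bounds are expressed through
$$g_s(x)=\min_{j\le s}d(x,X_j),\qquad R_s=Pg_s,\qquad \rho_s=\mathbb E R_s,$$
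with $g_0\equiv1$. All three are nonincreasing in $s$. The average nearest-neighbor distance among $s+1$ records is an unbiased estimate of $\rho_s$.

### 2.2. Assumptions

Fix $0<\beta<1/(m+1)$ and put $b^0=1-\sum_{t\ge1}b^t$.

**Assumption 1.** The supply rates belong to $\mathcal B=\{b:\ b^t\ge\beta\text{ for all }t\in\mathcal T\}$.

**Assumption 2.** We have $\eta>0$ and $q_\star^t:=\big(b^t-(1-\eta)P\pi^t\big)/\eta\ge\beta/2$ for all $t\in\mathcal T$.

Assumption 1 is in force throughout. Assumption 2 is used only for upper bounds, and says that the base policy roughly uses the available supply. It holds if $|P\pi^t-b^t|\le\eta\beta/2$ for all $t$, and it always holds for $\eta=1$. We impose no standing assumption on $P$ or $d$.

**Example 1 (Continuous covariates).** Let $P$ have a density bounded above and away from zero on $[0,1]^D$, and let $d=\min\{1,L\|x-x'\|\}$. Balls of radius $u<1$ have mass of order $u^D$. Integrating $\mathbb P(g_s(x)>u)$ over $u$ gives $\rho_s\asymp s^{-1/D}$.

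**Example 2 (Equal treatment of equals).** For $d=\mathbb 1[x\ne x']$, $\rho_s$ is the probability that the next profile is new. It decays exponentially if there are finitely many profiles. If the $i$th profile has probability proportional to $i^{-\alpha}$, then $\rho_s\asymp s^{-1/D}$ with $D=\alpha/(\alpha-1)$. If $P$ has no atoms, as under the assumptions of Tang et al. (2023), then $\rho_s\equiv1$.

## 3. Precedent-Based Queuing Policy: Solution Approach and Online Implementation

We construct the lotteries $q_k$. For $t\ge1$, let
$$\hat q^t=\frac1{\eta n}\sum_{i=1}^n\big(A_i'^{\,t}-(1-\eta)\pi^t(X_i')\big).$$
Let $q_0$ be the Euclidean projection of $\hat q$ onto
$$\mathcal C=\Big\{q\in\mathbb R^m:\ q^t\ge\beta/4,\ \textstyle\sum_{t}q^t\le1-\beta/4\Big\}.$$

Each resource $t\ge1$ has its own controller, and treatment $0$ receives the remaining probability. We describe one controller and drop the superscript $t$. It maintains a *standing rule* $f$, initially the constant $q_0$, and by default outputs $q_k=f(X_k)$. Its *error* is $e=Pf-q_\star$, so that under the default the queue has drift $\eta e$.

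The controller has a budget $\kappa=\beta/(8m)$ to spend on two operations.

**Shift by $\theta$.** At the end of period $s$, replace $f$ by $f+\theta g_s$. This costs $|\theta|$. It changes $e$ by $\theta R_s$ and leaves $f$ unchanged at every past individual.

**Spell of amplitude $a$.** A spell opened at the end of period $s$ costs $3a$. For $k>s$, define
$$L_k(x)=\max\Big\{-g_s(x),\ \max_{s<j<k}\big(v_j-3d(x,X_j)\big)\Big\},$$
$$U_k(x)=\min\Big\{g_s(x),\ \min_{s<j<k}\big(v_j+3d(x,X_j)\big)\Big\}.$$
Let $V_k(x;u)$ be the point of $[L_k(x),U_k(x)]$ closest to $u\,g_s(x)$. In period $k$, the controller chooses an $\mathcal F_{k-1}$-measurable $u_k\in[-1,1]$ and sets
$$v_k=V_k(X_k;u_k),\qquad q_k=f(X_k)+av_k.$$
When the spell is closed at the end of period $s'$, the rule $f$ is replaced by $f+aV_{s'+1}(\cdot\,;0)$.

Within a spell, the direction $u_k$ can be reversed any number of times at no further cost. This makes feedback affordable. Shifts remove the bias left by estimation and by past spells.

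Since $R_s$ is unknown, so is the effect of a single shift. The following routine resolves this by using observed distances as a clock. Let $\ell(\delta,\lambda)=\lceil64\lambda/(\eta\delta)^2\rceil$.

**Correction$(\delta,\lambda)$.**

- (a) Keep $f$ fixed for $\ell(\delta,\lambda)$ periods. Let $\hat e$ be the change in $Q$ over these periods, divided by $\eta\,\ell(\delta,\lambda)$.
- (b) Start a counter at zero. At the end of the current period $s$, shift by $-\hat e/\lambda$. In the next period, add $g_s(X_{s+1})$ to the counter. Repeat until the counter is at least $\lambda$.

**Definition 3 (Sample-based precedent policy).** Given $K\ge4$ and a parameter $r>0$, set
$$\lambda=80\log K,\quad \lambda_i=\lambda+80\log(i+1),\quad \delta_i=\frac{2^{-i}}\eta\sqrt{\frac{m\lambda}n},\quad \varepsilon=\frac{\kappa r}{300},\quad \ell=\ell(\varepsilon,\lambda).$$

1. *Learning.* Run Correction$(\delta_i,\lambda_i)$ for $i=0,1,\dots$, as long as $\delta_i>\varepsilon/4$.
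2. *Steering.* Repeat the following cycle.
   - Open a spell at the current time $s$, and divide it into blocks $i=0,1,\dots$ of length $\ell$. Let $\hat R_i$ be the average of $g_{s+i\ell}(X_k)$ over block $i$.
   - In block $0$, use $u_k=0$, which gives $v_k=0$. At its end, fix the amplitude $a=\varepsilon/\hat R_0$.
   - In later blocks, use $u_k=-\operatorname{sgn}Q_{k-1}$. Close the spell after the first block with $\hat R_i<0.9\hat R_0$.
   - Run Correction$(\delta,\lambda)$ for $\delta=2\varepsilon,\ \varepsilon,\ \varepsilon/2$, in that order.

An operation that would take the total cost above $\kappa$ is refused. The controller then keeps its standing rule permanently.

**Theorem 1.** *The sample-based precedent policy is always an $\eta$-implementation of $\pi$. There are constants $c_1,C_1$ such that, if Assumption 2 holds and*
$$\frac{C_1\log^2K}{\eta\sqrt K}\le r\le\frac{\rho_{2K}}4,\qquad \sum_{s=n}^K\frac1{s^{3/2}\rho_s}\le\frac{c_1\eta}{\sqrt{\log K}},\tag{1}$$
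*then $W_K\le C/(\eta r)$.*

The policy knows neither $P$ nor $b$. It needs only a lower bound on $\rho_{2K}$, and its fairness does not depend on that bound being correct. With $r$ of order $\rho_{2K}$, the delay is $O(1/(\eta\rho_{2K}))$.

The proof rests on two observations. The sum in (1) pays for learning. During steering, $R_s$ falls by a constant factor from one cycle to the next, so the costs of all cycles form a geometric series.

## 4. Optimality and the Threshold at Dimension Two

The next theorem allows the policy to know $P$ and the outcome model, and allows $\pi$ to depend on the historical records. The number $n$ counts all historical observations of supply.

**Theorem 2.** *Let $K\ge4$ and $\eta\in[0,1]$. Every $\eta$-implementation satisfies the following bounds.*

*(i) For every $b\in\mathcal B$, even if $b$ is known,*
$$W_K\ge c\min\Big\{\sqrt K,\ \frac1{\eta\rho_{\lfloor K/2\rfloor}}\Big\}.$$

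*(ii) For every $1\le s\le K/2$ with $\eta\rho_s\le c$,*
$$\sup_{b\in\mathcal B}W_K\ge\frac{cK}{\sqrt{n+s}}\exp\big(-C(n+s)\eta^2\rho_s^2\big).$$

Taking $\eta=1$ covers all fair policies. Taking $\eta=0$ and $s=1$ shows that every static policy has worst-case delay at least $c(\sqrt K+K/\sqrt n)$. In particular, the delay of a frozen dual-price policy cannot level off, even when its prices are exact.

Part (i) is tight for every metric and population, up to a constant factor in the horizon.

**Theorem 3.** *Let $P$ and $b$ be known and let Assumption 2 hold. For every $K$, some $\eta$-implementation of $\pi$ satisfies*
$$W_K\le C\min\Big\{\sqrt K,\ \frac1{\eta\rho_{2K}}\Big\}.$$

Now let $W^\star(n,K)$ be the infimum of $\sup_{b\in\mathcal B}W_K$ over all fair policies. In the next theorem, constants may also depend on $D$ and on the constants in the hypothesis on $\rho_s$.

**Theorem 4.** *Let $K\ge4$.*

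*(i) If $\rho_s=O(s^{-1/2})$, as in dimension $D\le2$, then*
$$W^\star(n,K)\asymp\sqrt K+K/\sqrt n,$$
*and a static policy attains this order.*

*(ii) If $\rho_s\asymp s^{-1/D}$ with $D>2$, then*
$$W^\star(n,K)\asymp K^{1/D}\quad\text{whenever }n\ge C(\log K)^{D/(D-2)}.$$
*If instead $n=o\big((\log K)^{D/(D-2)}\big)$, then $W^\star(n,K)=K^{1-o(1)}$.*

*For any fixed $\eta>0$, the upper bounds are also attained, with constants depending on $\eta$, by $\eta$-implementations of any base policy satisfying Assumption 2.*

The restriction to static policies is thus justified up to dimension two. Above dimension two, it costs a polynomial factor in delay. The gap is largest in the atomless case of Example 2. There, for large $K$ and $n\ge C\eta^{-2}\log K$, Theorem 1 reduces the delay from at least $c\sqrt K$ to $O(1/\eta)$, at an outcome loss of at most $\eta$.

## 5. Infinite-Horizon and Explainability Extensions

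Over an infinite horizon, a minimal requirement is *balance*: $Q_k^t/k\to0$ for every $t\ge1$.

We also consider the second argument for static policies, namely explainability. Call a class $\mathcal H$ of static policies *simple* if, for each $t$, the variable
$$G_s=\sup_{h\in\mathcal H}\Big|\frac1s\sum_{j\le s}h^t(X_j)-Ph^t\Big|$$
is measurable and satisfies $\mathbb EG_s=O(s^{-1/2})$. Call a policy *$\mathcal H$-explainable* if, for every $K$ and every history, some $h\in\mathcal H$ satisfies $p_k=h(X_k)$ for all $k\le K$.

Dual-price rules with fixed outcome estimates and arbitrary prices form a simple class. Indeed, each decision region is an intersection of $m$ half-spaces in the vector of estimates, so these regions form a VC class.

**Theorem 5.** *(i) Suppose that $\sum_{s\ge3}\sqrt{\log\log s}\,/(s^{3/2}\rho_s)<\infty$, as in dimension $D>2$. Fix $\eta,\alpha>0$. For all sufficiently large $n$, some $\eta$-implementation of $\pi$ is balanced with probability at least $1-\alpha$, for every $b$ satisfying Assumption 2.*

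*(ii) Suppose that a policy is fair and $\liminf_s\sqrt s\,\rho_s<\infty$, or that it is $\mathcal H$-explainable for a simple class $\mathcal H$. Then for every $n$, Lebesgue-almost every $b\in\mathcal B$ and every $t\ge1$,*
$$\liminf_{k\to\infty}|Q_k^t|/k>0\quad\text{almost surely.}$$

**Scope.** Fairness here concerns lotteries rather than their realizations, and arrivals are stationary. The two conditions on $\rho_s$ in Theorem 5 cover all power laws but leave a logarithmic gap near $s^{-1/2}$. The factor $1/\eta$ is optimal among $\eta$-implementations, but we do not claim that mixing gives the best exchange rate between outcomes and delay. The constants were chosen for ease of proof, and the policy has not been tested on data.

# Online Appendix

## EC.1. Precedent-Based Queuing Policy under Full Distributional Information

When $P$ and $b$ are known, the controller can compute $R_s$ and $e$ exactly.

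**Definition EC.1 (Full-information precedent policy).** Suppose $\rho_{2K}>0$. Set $r=\rho_{2K}/4$, $\varepsilon=\kappa r/16$ and $q_0=q_\star$. Starting at $s=0$, proceed as follows.

1. Open a spell of amplitude $\varepsilon/R_s$ and use $u_k=-\operatorname{sgn}Q_{k-1}$.
2. Close it at the first $s'$ with $R_{s'}<\frac34R_s$.
3. If $R_{s'}\ge r$, make the shift that restores $e=0$, and return to step 1 with $s=s'$. Otherwise keep $f$ permanently.

## EC.2. Proofs

### EC.2.1. Proofs for the Full-Information Policy

We need three lemmas, which are also used for the sample-based policy. The first shows that the two operations preserve fairness and leave room for control.

**Lemma EC.1.** *In a spell opened at time $s$, we have $L_k\le U_k$. For $|u|\le1$, the function $V_k(\cdot\,;u)$ is $3$-Lipschitz, and*
$$|V_k(\cdot\,;u)|\le g_s,\qquad |V_k(\cdot\,;u)-ug_s|\le2(g_s-g_{k-1}).\tag{2}$$
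*If $q_0\in\mathcal C$ and each controller spends at most $\kappa$, then the $q_k$ are fair lotteries.*

*Proof.* Assume inductively that $|v_j|\le g_s(X_j)$ and $|v_i-v_j|\le3d(X_i,X_j)$ for $s<i,j<k$. By the triangle inequality,
$$v_i-3d(x,X_i)\le v_j+3d(x,X_j).$$
Since $g_s$ is $1$-Lipschitz, we also have
$$v_j-3d(x,X_j)\le g_s(x)-2d(x,X_j)\le g_s(x)-2g_{k-1}(x).$$
Because $g_{k-1}\le g_s$, it follows that $-g_s\le L_k\le g_s-2g_{k-1}$. Symmetrically, $2g_{k-1}-g_s\le U_k\le g_s$.

These inequalities show that every term defining $L_k$ is at most every term defining $U_k$. They also place $L_k$ and $U_k$ within $2(g_s-g_{k-1})$ of $-g_s$ and $g_s$, respectively, which gives (2). The function $V_k=\max\{L_k,\min\{ug_s,U_k\}\}$ is $3$-Lipschitz. Finally, $v_k\in[L_k(X_k),U_k(X_k)]$ continues the induction.

The function $V_{s'+1}(\cdot\,;0)$ equals $v_j$ at $X_j$ for $s<j\le s'$, and vanishes at $X_j$ for $j\le s$. Shifts vanish at all past individuals. So if any open spell is closed at time $K$, the resulting rule satisfies $f(X_k)=q_k$ for all $k\le K$.

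Each operation adds a function whose supremum norm and Lipschitz constant are at most its cost. Hence $|f-q_0|\le\kappa$ and $f$ is $\kappa$-Lipschitz. Since $m\kappa=\beta/8$, all $m+1$ coordinates of $q_k$ are positive. Moreover,
$$\mathrm{TV}(q_j,q_k)\le\sum_{t\ge1}|q_j^t-q_k^t|\le m\kappa\, d(X_j,X_k)\le d(X_j,X_k).\qquad\square$$

Write $\Delta_k=\mathbb E[Q_k-Q_{k-1}\mid\mathcal F_{k-1}]$. Outside spells, $\Delta_k=\eta e$. In a spell, $\Delta_k=\eta\big(e+aPV_k(\cdot\,;u_k)\big)$. By (2), $|\Delta_k|\le\eta(|e|+aR_s)$, and closing the spell changes $e$ by at most $aR_s$. If $u_k=-\operatorname{sgn}Q_{k-1}$, then (2) also gives
$$\Delta_k\operatorname{sgn}Q_{k-1}\le\eta\big(|e|-a(2R_{k-1}-R_s)\big).\tag{3}$$

The second lemma shows that the available discretion is rarely much smaller than expected, in any metric space.

**Lemma EC.2.** *For $s\ge1$, $\ \mathbb P(R_s<\rho_{2s}/4)\le3\exp(-s\rho_{2s}^2/72)$.*

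*Proof.* Write $\rho=\rho_{2s}$. For $i\le2s$, let $Z_i$ be the distance from $X_i$ to the nearest of the other $2s-1$ points. Put $\Lambda=\sum_iZ_i$, so that $\mathbb E\Lambda=2s\rho_{2s-1}\ge2s\rho$.

One point can affect many of the $Z_i$, so we pass to a more stable statistic. Let
$$\Phi=\min_\sigma\sum_{i\le2s}d(X_i,X_{\sigma(i)}),$$
where $\sigma$ ranges over permutations without fixed points. Clearly $\Phi\ge\Lambda$. Also $\Phi\le2\Lambda$, by the usual tree-doubling argument. Joining each point to a nearest neighbor gives a graph of length at most $\Lambda$ with no isolated vertices. Each component has a tour of at most twice its length.

Changing one point changes $\Phi$ by at most $2$. By the bounded differences inequality (McDiarmid 1989), $\Phi\ge5s\rho/3$ except with probability $\exp(-s\rho^2/36)$. In that case $\Lambda\ge5s\rho/6$.

The vector $(Z_i)$ is exchangeable. Hoeffding's (1963) inequality for sampling without replacement gives
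$$\sum_{i>s}Z_i\ge\Lambda/2-s\rho/12$$
except with probability $\exp(-s\rho^2/72)$. Conditionally on $X_1,\dots,X_s$, the ordinary Hoeffding inequality gives
$$\sum_{i>s}g_s(X_i)\le sR_s+s\rho/12$$
with the same exceptional probability. Since $Z_i\le g_s(X_i)$ for $i>s$, these three events imply $R_s\ge\rho/4$. $\square$

The third lemma converts a restoring drift, with occasional failures, into a delay bound.

**Lemma EC.3.** *Let $0<\gamma\le1$ and $B=\sum_{k\le K}(\gamma+\Delta_k\operatorname{sgn}Q_{k-1})^+$. Then*
$$\frac1K\sum_{k\le K}\mathbb E|Q_k|\le\frac5\gamma\Big(1+\frac{\mathbb EB^2}K\Big).$$

*Proof.* Let $M=\max_{k\le K}|Q_k|$, and define the martingale $N_k=\sum_{j\le k}Q_{j-1}(Q_j-Q_{j-1}-\Delta_j)$. The increments of $Q$ are bounded by one, so expanding $Q_k^2$ gives
$$Q_k^2+2\gamma\sum_{j\le k}|Q_{j-1}|\le K+2MB+2N_k\qquad(k\le K).\tag{4}$$
Write $\|\cdot\|$ for the $L^2$ norm. Doob's inequality gives $\mathbb E\max_k|N_k|\le2\sqrt K\|M\|$. Therefore
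$$\|M\|^2\le K+(2\|B\|+4\sqrt K)\|M\|,$$
which implies $\|M\|\le2\|B\|+5\sqrt K$. Taking expectations in (4) at $k=K$ now yields
$$2\gamma\sum_{j\le K}\mathbb E|Q_{j-1}|\le K+2\|M\|\|B\|\le6K+9\|B\|^2.$$
The claim follows from $|Q_j|\le|Q_{j-1}|+1$. $\square$

*Proof of Theorem 3.* The choice $q_k\equiv q_\star$ makes each queue a martingale and gives $W_K\le m\sqrt K$.

For the other bound, use Definition EC.1. The values of $R_s$ at successive spell openings fall by a factor of at least $4/3$ and never go below $r$. Their reciprocals therefore sum to at most $4/r$. A spell and the shift preceding it cost at most $4\varepsilon/R_s$. The total cost is at most $16\varepsilon/r=\kappa$, so Lemma EC.1 applies.

Let $\gamma=\eta\varepsilon/2$. During a spell, $e=0$ and $R_{k-1}\ge\frac34R_s$, so (3) gives $\Delta_k\operatorname{sgn}Q_{k-1}\le-\gamma$. If the controller stops before time $K$, then $R_K<r$, and afterwards $|\Delta_k|\le2\gamma$. Thus $B\le3\gamma K\,\mathbb 1[R_K<r]$. By Lemma EC.2,
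$$\mathbb EB^2/K\le27K\rho_{2K}^2\exp(-K\rho_{2K}^2/72)\le C.$$
Lemma EC.3 gives $W_K\le C/\gamma\le C/(\eta\rho_{2K})$. $\square$

### EC.2.2. Proofs for Section 3

We analyze each controller up to its first refused operation, counting that operation in the cost. Showing that this cost is at most $\kappa$ proves that no refusal occurs.

**Lemma EC.4.** *Let Correction$(\delta,\lambda)$, with $\delta\le1$, start at a stopping time at which $|e|\le\delta$. Outside an event of conditional probability $5\exp(-\lambda/40)$, the following statements hold.*

*(i) We have $|e|\le\delta$ throughout, and $|e|\le\delta/2$ on completion.*

*(ii) If its first $\nu$ shifts occur at times with $R_s\ge r'$, they cost at most $2\delta/r'$ in total. If also $r'\ge\delta$, then $\nu<\ell(\delta,\lambda)$.*

*Proof.* Let $e_0$ be the initial error. By Hoeffding's inequality, $|\hat e-e_0|\le\delta/8$ except with probability $2\exp(-\lambda/2)$.

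In part (b), let $Y_\nu$ be the counter after $\nu$ steps, and let $S_\nu$ be the sum of the corresponding values of $R_s$. Each increment of $Y$ lies in $[0,1]$ and has conditional mean $R_s$. Hence, for every real $x$,
$$\exp\big(xY_\nu-(\exp(x)-1)S_\nu\big)$$
is a nonnegative supermartingale. Through the final step we have $Y_\nu<\lambda+1$.

The maximal inequality with $x=-0.2$ shows that $S_\nu$ exceeds $5\lambda/4$ during the routine with probability at most $\exp(0.2-0.026\lambda)$. With $x=0.2$, it shows that the routine ends with $S_\nu<3\lambda/4$ with probability at most $\exp(-0.033\lambda)$. The three exceptional probabilities sum to at most $5\exp(-\lambda/40)$.

Outside these events, put $z=S_\nu/\lambda\in[0,5/4]$. The current error is $e_0-z\hat e$, whose magnitude is at most $|1-z|\delta+z\delta/8\le\delta$. On completion, $z\ge3/4$, and this bound is at most $13\delta/32$. This proves (i).

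For (ii), we have $\nu\le5\lambda/(4r')$, and each shift costs at most $9\delta/(8\lambda)$. $\square$

The next lemma treats the learning stage. It holds for any $\lambda\ge1$, with $\lambda_i$ and $\delta_i$ defined from $\lambda$ as in Definition 3. Put $s_i=4^{i+4}n\lceil\lambda_i/\lambda\rceil$. Direct substitution gives
$$\ell(\delta_i,\lambda_i)\le s_i/4,\qquad s_{i+1}\ge4s_i,\qquad 256m\lambda_i\le\eta^2s_i\delta_i^2\le512m\lambda_i.\tag{5}$$

**Lemma EC.5.** *Let Assumption 2 hold and let $I\le\infty$. Suppose that, for a sufficiently small constant $c$,*
$$\sum_{i<I}\ \sum_{2s_i\le s<4s_i}\frac{\sqrt{\lambda+\log\log s}}{s^{3/2}\rho_s}\le c\eta.\tag{6}$$
*Run Correction$(\delta_i,\lambda_i)$ for all $i<I$. With probability at least $1-C\exp(-\lambda/40)$, the following all hold:*

- *the initial error is at most $\delta_0$ in magnitude;*
- *correction $i$ lasts at most $2\ell(\delta_i,\lambda_i)$ periods, keeps $|e|\le\delta_i$, and ends with $|e|\le\delta_{i+1}$;*
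- *the total cost is at most $\kappa/2$.*

*Proof.* For $s\ge s_i$, we have $\lambda_i\le\lambda+80\log\log s$. By monotonicity of $\rho$,
$$\sum_{2s_i\le s<4s_i}\frac1{s^{3/2}\rho_s}\ge\frac1{4\sqrt{s_i}\,\rho_{2s_i}}.$$
Together with (5) and (6), this gives
$$\sum_{i<I}\delta_i/\rho_{2s_i}\le\kappa/16.\tag{7}$$
In particular, $r_i:=\rho_{2s_i}/4\ge\delta_i$. By (5), it follows that $s_i\rho_{2s_i}^2\ge72\lambda_i$. Lemma EC.2 then gives $R_{s_i}\ge r_i$ except with probability $3\exp(-\lambda_i)$.

Since $q_\star\in\mathcal C$ and projection is nonexpansive, Hoeffding's inequality shows that initially $|e|\le\delta_0$, except with probability $2m\exp(-\lambda/2)$. Exclude these events and those of Lemma EC.4. Their total probability is at most $C\exp(-\lambda/40)$, because $\exp(-\lambda_i/40)=(i+1)^{-2}\exp(-\lambda/40)$.

Suppose inductively that correction $i$ starts by time $s_i/4$ with $|e|\le\delta_i$. Its part (a) ends by time $s_i/2$. We have $R_s\ge r_i$ for all $s\le s_i$, so Lemma EC.4(ii) shows that part (b) takes fewer than $\ell(\delta_i,\lambda_i)$ periods. The correction therefore ends by time $s_i\le s_{i+1}/4$, with $|e|\le\delta_{i+1}$. Its cost is at most $2\delta_i/r_i$. By (7), these costs sum to at most $\kappa/2$. $\square$

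*Proof of Theorem 1.* The first claim follows from Lemma EC.1 and the refusal rule. For the delay bound, fix a resource and set $\gamma=\eta\varepsilon/2$.

**Step 1: A good event.** Let $I$ be the number of learning corrections. For $i<I$, the first condition in (1) gives $2^i<4\delta_0/\varepsilon\le C\sqrt K$, so $\lambda_i\le C\lambda$. By (5),
$$4s_i\le\frac{C\log K}{(\eta r)^2}\le K$$
when $C_1$ is large. The second condition in (1) therefore implies (6) when $c_1$ is small.

Consider the event on which:

- the conclusions of Lemma EC.5 hold;
- $R_K\ge r$;
- every block completed by time $K$ satisfies $|\hat R_i-R_{s+i\ell}|\le\varepsilon$;
- no steering correction begun by time $K$ meets the exceptional event of Lemma EC.4.

The second item fails with probability at most $C/K$, by Lemma EC.2 and (1). Each block fails with conditional probability at most $2\exp(-2\ell\varepsilon^2)\le2\exp(-\lambda)$. There are at most $K$ blocks and $K$ corrections, and $\exp(-\lambda/40)=K^{-2}$. So the event has probability at least $1-C/K$.

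We work on this event in Steps 2 and 3. Since $\varepsilon\le r/4800$, every spell satisfies $0.999\varepsilon\le aR_s\le1.001\varepsilon$.

**Step 2: Errors and costs.** The first cycle starts with $|e|\le\varepsilon/4$. Closing its spell leaves $|e|\le2\varepsilon$, and the three corrections restore $|e|\le\varepsilon/4$. The same then holds for every cycle. Thus $|\Delta_k|\le2\eta\varepsilon$ throughout steering.

Let consecutive cycles start at times $s$ and $s'$, and let block $i$ close the spell of the former. Then
$$R_{s'}\le\hat R_i+\varepsilon\le0.9(R_s+\varepsilon)+\varepsilon\le0.91R_s.$$
Hence at most $C\log K$ cycles begin by time $K$. The reciprocals of $R_s$ at their starting times sum to at most $1/(0.09r)$.

A spell costs at most $4\varepsilon/R_s$. The corrections following it cost at most $7\varepsilon/R_{s'}$, or at most $7\varepsilon/r$ in the last cycle. Steering therefore costs at most
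$$\frac{11\varepsilon}{0.09r}+\frac{7\varepsilon}r\le\frac{130\varepsilon}r<\frac\kappa2.$$
Learning costs at most $\kappa/2$, so no operation is refused.

**Step 3: Drift.** Call a block $i\ge1$ *regular* if block $i+1$ of the same spell is completed by time $K$ and does not close the spell. For $k$ in a regular block,
$$R_{k-1}\ge R_{s+(i+1)\ell}\ge0.9(R_s-\varepsilon)-\varepsilon\ge0.89R_s.$$
By (3),
$$\Delta_k\operatorname{sgn}Q_{k-1}\le\eta(\varepsilon/4-0.78\,aR_s)\le-\gamma.$$
Regular blocks thus contribute nothing to the variable $B$ of Lemma EC.3.

In each spell, only block $0$ and the last two blocks can be irregular. The three corrections last at most $12\ell$ periods in total. Each cycle therefore has at most $15\ell$ contributing periods, and each contributes at most $3\eta\varepsilon$.

A period of learning correction $i$ contributes at most $\gamma+\eta\delta_i\le3\eta\delta_i$. Since the $\delta_i$ decrease geometrically and exceed $\varepsilon/4$,
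$$B\le\sum_{i<I}6\eta\delta_i\,\ell(\delta_i,\lambda_i)+C\eta\varepsilon\ell\log K\le\frac{C\log^2K}{\eta r}\le C\sqrt K.$$

**Step 4: Conclusion.** Off the good event, $B\le2K$. Hence $\mathbb EB^2\le CK$. Applying Lemma EC.3 to each resource gives $W_K\le C/\gamma\le C/(\eta r)$. $\square$

### EC.2.3. Proofs for Section 4

Fix a resource $t\ge1$ and a time $s\ge1$. Let $j(x)$ be the smallest index $j\le s$ minimizing $d(x,X_j)$, and set
$$h_s(x)=(1-\eta)\pi^t(x)+\eta q^t_{j(x)}.$$
This function is determined by $\mathcal F_s$. Every $\eta$-implementation satisfies
$$|p_k^t-h_s(X_k)|\le\eta g_s(X_k)\qquad\text{for all }k>s.\tag{8}$$
Both lower bounds follow from (8).

*Proof of Theorem 2.* **Part (i).** Take $s=\lfloor K/2\rfloor$, $k>s$ and an integer $1\le w\le k-s$. Let $S=\sum_{k-w<j\le k}A_j$, let $S'$ be a copy of $S$ independent of everything else, and put
$$\psi=\mathbb 1[S>S']-\mathbb 1[S<S'].$$
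The variable $\psi$ has mean zero and is independent of $Q_{k-w}$ and of each $h_s(X_j)$. Since the treatment draws use fresh randomness, $\mathbb E\big[\psi(\mathbb 1[T_j=t]-p_j^t)\big]=0$. By (8),
$$\mathbb E|Q_k|\ge-\mathbb E[\psi Q_k]\ge\mathbb E[\psi S]-w\eta\rho_s=\tfrac12\mathbb E|S-S'|-w\eta\rho_s.$$

For $Z=S-S'$, we have $\mathbb EZ^2\ge\beta w$ and $\mathbb EZ^4\le4w^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Therefore, with $c_0=\beta^{3/2}/4$,
$$\mathbb E|Q_k|\ge c_0\sqrt w-w\eta\rho_s.$$

If $\eta\rho_s\le c_0/2$, choose $w=\min\{k-s,\lfloor(c_0/(2\eta\rho_s))^2\rfloor\}$, which gives $\mathbb E|Q_k|\ge c_0\sqrt w/2$. Otherwise use $\mathbb E|Q_k|\ge\beta$, which holds because $A_k$ is independent of the integer $Q_k+A_k$. In both cases,
$$\mathbb E|Q_k|\ge c\min\{\sqrt{k-s},\ 1/(\eta\rho_s)\}.$$
Summing over $s<k\le K$ proves (i).

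**Part (ii).** Take $t=1$ and $w=\lfloor K/4\rfloor$. For $k\ge s$, (8) shows that $\mathbb E[Q_{k+w}-Q_k\mid\mathcal F_s]$ is within $w\eta R_s$ of $w(Ph_s-b^1)$. Hence
$$\mathbb E|Q_k|+\mathbb E|Q_{k+w}|\ge w\,\mathbb E\big(|Ph_s-b^1|-\eta R_s\big)^+.$$
Summing over $s<k\le s+w$ gives
$$W_K\ge\frac K{64}\,\mathbb E\big(|Ph_s-b^1|-\eta R_s\big)^+.\tag{9}$$

Put
$$N=n+s,\qquad \omega_0=\frac1{m+1}-\beta,\qquad \omega=2\eta\rho_s+\frac{\omega_0}{2\sqrt N}.$$
Consider the two supply vectors with $b^1=\frac1{m+1}\pm\omega$ and $b^t=\frac1{m+1}$ for $t\ge2$. Both belong to $\mathcal B$ if $\eta\rho_s\le\omega_0/4$.

Condition on all randomness other than the supply of resource 1. This fixes $R_s$, and $Ph_s$ becomes a function of $N$ Bernoulli variables. The Kullback–Leibler divergence between their two laws is at most $8N\omega^2/\beta$.

By the Bretagnolle–Huber inequality (see Tsybakov 2009, Chapter 2), the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. Apply this to the test that compares $Ph_s$ with $\frac1{m+1}$. An error implies $|Ph_s-b^1|\ge\omega$.

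By Markov's inequality, $R_s\le2\rho_s$ with probability at least $1/2$. So for one of the two vectors, the expectation in (9) is at least
$$\frac{\omega_0}{2\sqrt N}\cdot\frac18\exp(-8N\omega^2/\beta).$$
Since $N\omega^2\le8N\eta^2\rho_s^2+1$, this proves (ii). $\square$

*Proof of Theorem 4.* For the lower bounds, apply Theorem 2 with $\eta=1$. Choose a constant $s_0$ such that the condition $\rho_s\le c$ in Theorem 2(ii) holds for $s\ge s_0$, and put $s=n+s_0$.

**Part (i).** Theorem 2(i) gives $W^\star\ge c\sqrt K$. If $K<2s$, this already dominates a constant multiple of $K/\sqrt n$. If $K\ge2s$, then $(n+s)\rho_s^2\le C$, and Theorem 2(ii) gives $W^\star\ge cK/\sqrt n$.

For the upper bound, use the static choice $q_k\equiv q_0$. Nonexpansiveness of the projection gives $\eta\,\mathbb E|q_0^t-q_\star^t|\le\sqrt{m/n}$. Hence $\mathbb E|Q_k^t|\le\sqrt k+k\sqrt{m/n}$.

**Part (ii).** Theorem 2(i) gives $W^\star\ge cK^{1/D}$. For the upper bound, choose $r=cK^{-1/D}\le\rho_{2K}/4$. The first condition in (1) holds once $K$ exceeds a constant, and smaller $K$ are covered by $W_K\le mK$. The sum in (1) is at most $Cn^{1/D-1/2}$. The second condition therefore holds when $n\ge C(\eta^{-2}\log K)^{D/(D-2)}$, and Theorem 1 gives $W_K\le CK^{1/D}/\eta$.

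Finally, if $n=o((\log K)^{D/(D-2)})$, then $(n+s)\rho_s^2\le Cn^{1-2/D}=o(\log K)$. Theorem 2(ii) gives $W^\star\ge K^{1-o(1)}$, while $W^\star\le mK$. $\square$

### EC.2.4. Proofs for Section 5

*Proof of Theorem 5.* **Part (i).** Choose $\lambda$ so that the exceptional probability in Lemma EC.5 is at most $\alpha/m$. By the summability hypothesis, (6) holds with $I=\infty$ once $n$ is large. Run the learning stage forever, with the refusal rule.

With probability at least $1-\alpha$, all corrections of all controllers finish, and $\Delta_k\to0$ for each resource. On this event, the strong law for bounded martingale differences gives $Q_k^t/k\to0$ almost surely.

**Part (ii).** Fix $t$. We first find $\mathcal F_s$-measurable variables $\mu_s$ and $H_s$ such that, almost surely,
$$\text{every limit point of }Q_k^t/k\text{ lies within }H_s\text{ of }\mu_s-b^t.\tag{10}$$
Let $\bar p_k=k^{-1}\sum_{j\le k}p_j^t$. The martingale strong law gives $Q_k^t/k=\bar p_k-b^t+o(1)$.

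For a fair policy, take $\mu_s=Ph_s$ and $H_s=R_s$. Then (10) follows from (8) with $\eta=1$ and the strong law conditional on $\mathcal F_s$.

For an explainable policy, take $\mu_s=\bar p_s$ and $H_s=G_s$. One rule explains the first $k$ decisions, so $|\bar p_k-\bar p_s|\le G_k+G_s$ for $k\ge s$. Bounded differences and the Borel–Cantelli lemma give $G_k\to0$ almost surely, which proves (10).

In both cases, there is a sequence of times $s\to\infty$ along which $\sqrt{n+s}\,\mathbb EH_s$ is bounded.

Now fix the other supply rates and draw $b^t$ uniformly from its admissible interval. Let
$$\mathcal E=\Big\{\liminf_k|Q_k^t|/k=0\Big\}.$$
By (10),
$$\mathbb P(\mathcal E\mid\mathcal F_s)\le\mathbb P\big(|b^t-\mu_s|\le H_s\mid\mathcal F_s\big).\tag{11}$$

The posterior of $b^t$ given $\mathcal F_s$ is its posterior after $n+s$ Bernoulli trials. Center it at the sample mean and scale it by $\sqrt{n+s}$. By the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1), its total variation distance from the centered normal law with variance $b^t(1-b^t)$ tends to zero in probability. Pass to a subsequence of our times along which this convergence is almost sure.

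Along that subsequence, Fatou's lemma gives $\liminf\sqrt{n+s}\,H_s<\infty$ almost surely. A nondegenerate normal law gives intervals of bounded length a probability bounded away from one. So the right side of (11) has limit inferior strictly below one, almost surely.

By Lévy's zero–one law, the left side of (11) converges almost surely to $\mathbb 1[\mathcal E]$. Thus $\mathbb P(\mathcal E)=0$. Fubini's theorem gives the claim for almost every $b$. $\square$
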